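# Computationally Sufficient Reductions Inside Connected Blocks: A Sharp Screening Rule for Exchangeable Matrix Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The known computationally sufficient reductions for sparse symmetric matrix estimators produce block diagonal structure, so they remove nothing once the thresholded data form a connected graph. We show that exact screening is possible inside a connected block whenever the loss does not depend on how the variables are labeled. For correlation inputs, an entry of every such estimate vanishes if the data lie below the penalty threshold by more than $(2+\sqrt2)\rho$, where $\rho$ is the largest row sum of the amounts by which the data exceed that threshold. The rule holds in every dimension, for any number of matrices and any norm coupling them, without assumptions of smoothness, curvature or graph structure. Together with a variant for joint sparse PCA, it covers precision matrix, covariance matrix, principal subspace and Ising estimators. The constant $2+\sqrt2$ is optimal: on random graphs it marks a transition from every non-edge being universally zero to no non-edge being so. Among groups of relabelings, only the symmetric and alternating groups admit a dimension-free rule of this kind.

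## 1 Introduction

A screening rule identifies zeros of a penalized estimator before the estimator is computed. For the Graphical Lasso, Witten et al. (2011) and Mazumder & Hastie (2012) showed that the solution splits along the connected components of the thresholded input. Similar rules were found for the joint estimation of several precision matrices (Danaher et al., 2014; Yang et al., 2015), including rules with class-specific blocks (Tang et al., 2015).

The theory of computational sufficiency (Vu, 2018) explains this phenomenon by a symmetry: the loss is unchanged when variables change sign. Sasan & Vu (2026) used that symmetry to obtain one reduction for a whole family of joint estimators with group and fusion penalties. Their reduction has no effect on a connected screening graph. In their Section 6 they single out the sign group because larger groups move zeros to other positions.

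Inside a component, the available results concern particular losses. For the single Graphical Lasso, Sojoudi (2016) and Fattahi & Sojoudi (2019) give conditions under which the support equals the thresholded graph. These involve graph-dependent constants, with explicit bounds for acyclic graphs and for chordal graphs (Fattahi et al., 2018). Safe rules (El Ghaoui et al., 2012; Ndiaye et al., 2017) enclose the dual solution in a region computed from the loss at hand. Jalali (2020) gives loss-independent reductions for regression with polyhedral penalties, under a geometric condition on the design.

We ask whether the estimators of Sasan & Vu share any structure beyond their blocks. They do, and it comes from the symmetries that move zeros. If the dual solution had a large entry, we could detach a strong edge of the estimate, relabel its endpoints to put it at that entry, and violate optimality. The argument resembles edge elimination for the traveling salesman problem (Hougardy & Schroeder, 2014). It gives a safe region, in the sense of El Ghaoui et al., that is the same for all losses.

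### 1.1 Contributions

1. We prove an exact entrywise screening rule for all estimators with exchangeable generators (Theorem 3.2). To our knowledge it is the first rule for this family that acts within connected components. For the Fused Lasso it also restricts class-specific zeros and points of discontinuity (Corollary 3.3), two directions raised by Sasan & Vu.

2. We show that its constant $2+\sqrt2$ is optimal, and that the rule locates an all-or-nothing transition on random graphs (Theorem 4.1).

3. We classify the groups of relabelings for which such a rule exists (Theorem 4.2).

Section 2 defines the family, Section 3 gives the reduction, and Section 4 establishes its optimality. Sections 5 and 6 discuss algorithms and scope. The proofs are in the appendix.

**Notation** We write $[d]=\{1,\dots,d\}$ and $c_*=2+\sqrt2$. For a tuple $\mathbb X=(\mathbb X^{(1)},\dots,\mathbb X^{(K)})$ of symmetric $d\times d$ matrices, $\mathbb X_{ij}\in\mathbb R^K$ collects the $(i,j)$ entries. We identify a tuple with a block diagonal matrix indexed by $V=[K]\times[d]$, and use the trace inner product. For a symmetric matrix $M$, we denote its positive and negative spectral parts by $M_+$ and $M_-$, and put $|M|=M_++M_-$.

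## 2 Joint Estimators with Exchangeable Generators

Let $p$ be a norm on $\mathbb R^K$, with dual unit ball
$$C=\{z:\langle z,y\rangle\le p(y)\text{ for all }y\}.$$
The main examples are the sparse Group Lasso, $p(y)=\lambda_1\|y\|_1+\lambda_2\|y\|_q$, and the sparse Generalized Lasso, $p(y)=\lambda_1\|y\|_1+\lambda_2\|By\|_1$. When $K=1$ we write $p(y)=\lambda|y|$. We consider
$$T_A(\mathbb X)=\arg\min_\Theta\;A(\Theta)-\langle\mathbb X,\Theta\rangle+\sum_{i\ne j}p(\Theta_{ij}),\tag{2.1}$$
where $\Theta$ ranges over tuples. This set may be empty or have several elements.

**Definition 2.1.** A closed proper convex function $A$ on symmetric matrices indexed by $V$ is an *exchangeable generator* if $A(P\theta P^\top)=A(\theta)$ for every signed permutation matrix $P$. The corresponding estimators (2.1) form the family $\mathcal E_p$.

**Graphical Lasso and sparse covariance** The generator $-\log\det(-\theta)$ is exchangeable. So are the generators $\frac12\|\theta\|_F^2-\tau\log\det\theta$ of Rothman (2012) and $\frac12\|\theta\|_F^2$ restricted to $\theta\succeq\epsilon I$ of Xue et al. (2012). On a block diagonal matrix each is a sum over the $K$ blocks, so (2.1) is the joint estimator.

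**Ising model** The generator $\log\sum_{u\in\{\pm1\}^V}\exp(u^\top\theta u)$ is exchangeable and is also a sum over blocks.

**Sparse PCA** For $K=1$, the indicator of the Fantope $\mathcal F^r=\{0\preceq\theta\preceq I,\ \operatorname{tr}\theta=r\}$ is exchangeable (Vu et al., 2013). For $K>1$ there is one trace constraint per matrix, and we treat that case in Proposition 3.4.

An $L_1$ penalty on the diagonal is itself exchangeable and can be included in $A$. Unlike Sasan & Vu, we do not fuse the diagonals in (2.1). We also assume that the input is *standardized*, meaning $\mathbb X^{(k)}_{ii}=1$. This holds for Pearson and rank correlation matrices and for Ising data. Section 3.3 relaxes both conventions.

## 3 A Computationally Sufficient Reduction Inside Blocks

A map $R$ is *computationally sufficient* for a family if, for each member $T$, an element of $T(\mathbb X)$ can be determined from $R(\mathbb X)$ whenever one exists (Vu, 2018). Our reduction preserves the entire solution set.

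### 3.1 The Main Theorem

Define the *excess* of a pair $i\neq j$ and of a row by
$$w_{ij}=\min_{z\in C}\|\mathbb X_{ij}-z\|_1,\qquad \rho_i=\sum_{j\ne i}w_{ij},\qquad \rho=\max_i\rho_i .$$
The pairs with $w_{ij}>0$ form the screening graph $\mathcal G$ of Sasan & Vu. If $i$ and $j$ lie in the same component $J$ of $\mathcal G$, set
$$\gamma_{ij}=c_*\max_{v\in J}\rho_v .$$
Otherwise set $\gamma_{ij}=0$.

**Definition 3.1.** The pair $i\ne j$ is *screened* if
$$\langle\mathbb X_{ij},y\rangle+\gamma_{ij}\|y\|_1<p(y)\quad\text{for all }y\ne0,\tag{3.1}$$
that is, if the cube $\mathbb X_{ij}+[-\gamma_{ij},\gamma_{ij}]^K$ lies in the interior of $C$. The tuple $R(\mathbb X)$ is obtained by replacing $\mathbb X_{ij}$ with zero at every screened pair.

**Theorem 3.2.** *Let $\mathbb X$ be standardized and let $T\in\mathcal E_p$.*

1. *For every $\Theta\in T(\mathbb X)$ and $i\ne j$, some $z\in\partial p(\Theta_{ij})$ satisfies $\|z-\mathbb X_{ij}\|_\infty\le\gamma_{ij}$. In particular, $\Theta_{ij}=0$ at every screened pair.*
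2. *$T(R(\mathbb X))=T(\mathbb X)$. Hence $R$ is computationally sufficient for $\mathcal E_p$.*

*Both statements remain true if the $\gamma_{ij}$ are replaced by larger numbers.*

For a single matrix, the theorem implies
$$|X_{ij}|+(2+\sqrt2)\max_u\sum_{v\ne u}(|X_{uv}|-\lambda)_+<\lambda\quad\Longrightarrow\quad\widehat\theta_{ij}=0 .$$

**Relation to block screening** A pair joining two components is screened unless $\mathbb X_{ij}$ lies exactly on the boundary of $C$. Apart from such ties, $R$ removes everything that joint single-linkage thresholding removes.

**Why averaging is not enough** The projection theorem of Vu (2018) requires the reduction to send each matrix into the convex hull of its orbit. Applied to the all-ones matrix, this forces a binary mask to be positive semidefinite, and hence block diagonal. Our mask can be tridiagonal, so it cannot come from that theorem for any group of orthogonal conjugations.

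**Minimality** Let $K=1$ and restrict attention to inputs for which every non-edge of $\mathcal G$ is screened. Then $R(X)$ is determined by the soft-thresholded matrix, which is the member of $\mathcal E_p$ with $A=\frac12\|\cdot\|_F^2$. By Vu (2018, Lemma 1), soft-thresholding is computationally minimal on these inputs.

### 3.2 Penalty-Specific Rules

For the Group Lasso with $\lambda_2>0$ and $1/q+1/q'=1$, condition (3.1) becomes
$$\big\|\,(|\mathbb X_{ij}|+\gamma_{ij}-\lambda_1)_+\big\|_{q'}<\lambda_2,$$
with the operations taken coordinatewise. For the Generalized Lasso, it is the strict form of the edge test of Sasan & Vu with $\lambda_1-\gamma_{ij}$ in place of $\lambda_1$. At $\lambda_1$ their test controls the components of each estimate. At the lowered value it controls the individual edges.

Theorem 3.2 also constrains the pairs that survive. Consider the Fused Lasso,
$$p(y)=\lambda_1\|y\|_1+\lambda_2\sum_{k<K}|y_{k+1}-y_k|.$$
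Adapting the interval conditions of Yang et al. (2015), call an interval $I\subseteq[K]$ *admissible* for $(i,j)$ if
$$\Big|\sum_{k\in I}\mathbb X^{(k)}_{ij}\Big|+\gamma_{ij}|I|\ge p(\mathbf 1_I).$$

**Corollary 3.3.** *For the Fused Lasso, every $T\in\mathcal E_p$ and every $\Theta\in T(\mathbb X)$, the vector $\Theta_{ij}$ is a linear combination of indicators of admissible intervals. Thus $\Theta^{(k)}_{ij}=0$ unless an admissible interval contains $k$, and $\Theta_{ij}^{(k)}=\Theta_{ij}^{(k+1)}$ unless one ends at $k$ or starts at $k+1$.*

### 3.3 Other Inputs and Generators

Now allow arbitrary diagonals in $\mathbb X$, and add $\sum_ip_0(\Theta_{ii})$ to (2.1) for a seminorm $p_0$. Let $\kappa$ be half the length of the smallest interval containing all the numbers $\mathbb X^{(k)}_{ii}-z_k$ with $z\in\partial p_0(0)$.

**Proposition 3.4.** *The conclusions of Theorem 3.2 and Corollary 3.3 hold in each of the following cases, with the stated radii.*

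1. *The generator is invariant under all orthogonal conjugations, and $\gamma_{ij}=4\rho+5\kappa$.*
2. *The estimator is Joint Sparse PCA, so that $A$ constrains each $\Theta^{(k)}$ to $\mathcal F^r$ for an integer $0<r<d$, and $\gamma_{ij}=(K+1)\rho+2\kappa$.*
3. *The input is standardized, $p_0=0$, $A(\Theta)=\sum_kA_k(\Theta^{(k)})$ for arbitrary exchangeable generators $A_k$ on $d\times d$ matrices, and*
$$\gamma_{ij}=c_*\max_{k,u}\sum_{v\ne u}\big(|\mathbb X_{uv}^{(k)}|-\lambda_1+\lambda_2b_k\big)_+ .$$
*Here $b_k=0$ for the Group Lasso and $b_k=\|Be_k\|_1$ for the Generalized Lasso.*

On semidefinite matrices the diagonal $L_1$ penalty is a multiple of the trace. Cases 1 and 2 therefore cover the precision, covariance and PCA estimators exactly as Sasan & Vu define them, with $p_0$ equal to the fusion term.

## 4 Optimality

### 4.1 The Constant

The constant cannot be lowered even for $K=1$. Let $G$ be a random graph on $[d]$ with independent edges of probability $\Delta/d$, where $\Delta/\log d\to\infty$ and $\Delta/d\to0$. Write $M_G$ for its adjacency matrix. Fix $t>0$ and set
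$$X=I+(\lambda+\varepsilon)M_G,\qquad\lambda=t\varepsilon\Delta .$$
The scale $\varepsilon>0$ is arbitrary, and $X$ is a correlation matrix when it is small. Here $\lambda/\rho\to t$ in probability.

**Theorem 4.1.** *With probability tending to one, the following hold.*

1. *If $t>2+\sqrt2$, every solution of every estimator in $\mathcal E_p$ vanishes on every non-edge of $G$.*
2. *If $t<2+\sqrt2$, then for every non-edge of $G$ there is a finite, strongly convex, exchangeable generator whose unique solution is nonzero on that pair.*

On these inputs, with $t\ne c_*$, the rule thus finds every non-edge that is zero throughout the family.

A margin of order $\rho$ is needed even for a standard estimator. Let $G$ instead be the complete graph on $m+2$ vertices with the edge $\{1,2\}$ removed, and let $X=I+(\lambda+\varepsilon)M_G$, so that $\rho=(m+1)\varepsilon$. If $\lambda<m\varepsilon$, then every solution of Sparse PCA with $r=1$ has $\widehat\theta_{12}\ne0$, although $X_{12}=0$. This is verified in Appendix D.4.

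### 4.2 The Symmetry

For a permutation group $\Gamma$ on $[d]$, let $\mathcal M_\Gamma$ be the family of single matrix estimators whose generators are invariant under sign changes and under $\Gamma$. The trivial group gives the sign-invariant family of Vu (2018).

**Theorem 4.2.** *For all sufficiently large $d$ and every $\Gamma$, the following hold.*

1. *If $\Gamma$ contains the alternating group, Theorem 3.2 holds for $\mathcal M_\Gamma$.*
2. *Otherwise there are a correlation matrix $X$, a penalty $\lambda\ge\sqrt d\,\rho/40$, and a pair with $X_{ij}=0$, such that some member of $\mathcal M_\Gamma$ has a unique solution with $\widehat\theta_{ij}\ne0$.*

## 5 Algorithmic Consequences

### 5.1 General Recipe

1. Compute each $w_{ij}$, or its upper bound $\|\operatorname{prox}_p(\mathbb X_{ij})\|_1$.
2. Find the components of $\mathcal G$ and the largest row sum in each.
3. Let $\mathcal H$ be the graph of pairs that fail (3.1).
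4. Solve (2.1) over tuples supported on $\mathcal H$ and the diagonal.

The first three steps use $O(d^2)$ proximal evaluations and tests in $\mathbb R^K$, and they are shared by all estimators. Whenever $T(\mathbb X)$ is nonempty, step 4 has solution set $T(\mathbb X)$.

Suppose $\mathcal H$ has bounded treewidth. Then the Ising generator and its gradient on $\mathcal H$ can be evaluated in $O(Kd)$ operations by the junction tree algorithm (Lauritzen & Spiegelhalter, 1988). Sparse factorization gives the same cost for the log-determinant (Vandenberghe & Andersen, 2015). Direct evaluation on an unreduced connected block takes time exponential and cubic in $d$, respectively.

### 5.2 Example: Autoregressive Data

Let $K=1$ and $\lambda=0.48$, and suppose $|X_{ij}-2^{-|i-j|}|\le0.01$ for all $i,j$. For Gaussian or symmetric binary Markov chains with these correlations, this event has high probability after $O(\log d)$ observations.

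The graph $\mathcal G$ is a path through all the variables, so block screening removes nothing. However, $\rho\le0.06$, and every nonadjacent pair satisfies $|X_{ij}|+c_*\rho<0.47<\lambda$. The Graphical Lasso, Sparse PCA, sparse covariance and Ising estimates are therefore all tridiagonal, for every $d$. They can all be computed from the same $d-1$ numbers.

## 6 Discussion

Sign invariance yields the blocks of a sparse matrix estimator. We have shown that invariance under relabeling yields sparsity inside them, and we have determined the exact worst-case margin that this requires.

**Scope of the rule.** The rule is useful when the row excess is small relative to the penalty. For $K=1$, it removes nothing within a component whose largest row excess is at least $\lambda/c_*$. Theorem 4.1 shows that a universal rule cannot avoid this restriction in the worst case. A particular loss can allow more: for the Graphical Lasso on acyclic graphs, Fattahi & Sojoudi (2019) need only a margin quadratic in the excess.

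**Standardization.** Distinct diagonal entries can act as labels, and then exchangeability alone gives no rule of this form (Appendix D.4). Orthogonal invariance tolerates unequal diagonals, by Proposition 3.4. We do not claim that the constants in that proposition are optimal, and the best constant for orthogonally invariant generators remains open.

# Appendix

## A Some Facts from Convex Analysis

**Pinching** Given a partition of $V$, to *pinch* a matrix is to zero its entries between different cells. This is the average of its conjugates by the sign matrices that are constant on cells. Pinching therefore cannot increase a convex sign-invariant function. This observation underlies the block reduction of Vu (2018).

In particular, $A$ is proper on tuples, and the supremum defining the conjugate $A^*(Y)$ of a tuple $Y$ can be restricted to tuples.

**Duality** Replacing $A$ by $A-\operatorname{tr}$ and $\mathbb X$ by $\mathbb X-I$, we assume in Appendices A and B that $\mathbb X$ has zero diagonal. Let $\mathcal Y$ be the compact convex set of tuples with $Y_{ii}=0$ and $\mathbb X_{ij}-Y_{ij}\in C$ for $i\ne j$. The penalty is finite, so Fenchel duality (Rockafellar, 1970, Theorem 31.1) shows that the infimum in (2.1) equals
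$$-\min_{Y\in\mathcal Y}A^*(Y).\tag{A.1}$$
Let $\Theta$ be a primal minimizer and $Y$ any dual minimizer. Then
$$0=\big[A(\Theta)+A^*(Y)-\langle Y,\Theta\rangle\big]+\sum_{i\ne j}\big[p(\Theta_{ij})-\langle\mathbb X_{ij}-Y_{ij},\Theta_{ij}\rangle\big].$$
Every bracket is nonnegative, so
$$Y\in\partial A(\Theta),\qquad\mathbb X_{ij}-Y_{ij}\in\partial p(\Theta_{ij}).\tag{A.2}$$
Since $p(\Theta_{ij})\ge\langle z,\Theta_{ij}\rangle$ for all $z\in C$, it follows that
$$\langle Y_{ij},\Theta_{ij}\rangle=\langle\mathbb X_{ij},\Theta_{ij}\rangle-p(\Theta_{ij})\le w_{ij}\|\Theta_{ij}\|_\infty.\tag{A.3}$$

## B Proofs of Theorem 3.2 and Corollary 3.3

We show that (A.1) has a minimizer satisfying
$$\|Y_{ij}\|_\infty\le\gamma_{ij}\quad\text{for all }i\ne j.\tag{B.1}$$
Part 1 gives the exchange inequality. Part 2 deduces (B.1) for regular generators, and Part 3 removes the regularity. Part 4 completes the proof.

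### B.1 Part 1: The exchange inequality

Let $(\Theta,Y)$ be an optimal pair and put $\tau_v=\max_{u\ne v}\|\Theta_{uv}\|_\infty$.

**Lemma B.1.** *Let $a\ne b$ and $i\ne j$, and let $W=\{a,b\}\cup\{i,j\}$. Then*
$$\|\Theta_{ab}\|_\infty\,\|Y_{ij}\|_\infty\le\sum_{v\in W}\rho_v\tau_v .$$

*Proof.* Choose $l$ and $k$ with $|\Theta^{(l)}_{ab}|=\|\Theta_{ab}\|_\infty$ and $|Y^{(k)}_{ij}|=\|Y_{ij}\|_\infty$. Pinch $\Theta$ along the partition whose cells are $\{(l,a),(l,b)\}$, the remaining single elements of $[K]\times W$, and the complement of $[K]\times W$.

Next apply a signed permutation of $[K]\times W$ that sends $\{(l,a),(l,b)\}$ to $\{(k,i),(k,j)\}$ and gives the transported entry the sign of $Y^{(k)}_{ij}$. Call the result $\Theta'$.

We have $A(\Theta')\le A(\Theta)$, so (A.2) gives $\langle Y,\Theta'-\Theta\rangle\le0$. The diagonal of $Y$ is zero, so
$$\tfrac12\langle Y,\Theta'-\Theta\rangle=\|\Theta_{ab}\|_\infty\|Y_{ij}\|_\infty-\sum_{u<v,\ \{u,v\}\cap W\ne\emptyset}\langle Y_{uv},\Theta_{uv}\rangle .$$
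By (A.3), the last sum is at most $\sum_{v\in W}\sum_{u\ne v}w_{uv}\tau_v=\sum_{v\in W}\rho_v\tau_v$. ∎

### B.2 Part 2: Regular generators

Suppose $A$ is finite, differentiable and strongly convex. Then $\Theta$ exists and is unique, and $Y=\nabla A(\Theta)$. By invariance of $A$, any sign conjugation that fixes $\Theta$ also fixes $Y$.

Pinching $\Theta$ along the components of $\mathcal G$ does not increase $A$. It removes from the objective only terms $p(\Theta_{ij})-\langle\mathbb X_{ij},\Theta_{ij}\rangle$ with $\mathbb X_{ij}\in C$, and these are nonnegative. By uniqueness, $\Theta$ vanishes between components. Changing the sign of a whole component then fixes $\Theta$, so $Y$ also vanishes between components.

Now let $i\ne j$ lie in a component $J$, labeled so that $\tau_i\ge\tau_j$. If $\tau_i=0$, changing the sign of variable $i$ fixes $\Theta$, and so $Y_{ij}=0$. Otherwise put
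$$\tau=\max_{v\in J}\tau_v,\qquad s=\tau_i/\tau,\qquad\rho_J=\max_{v\in J}\rho_v .$$
Apply Lemma B.1 twice: first with a pair $\{a,b\}\subseteq J$ attaining $\tau$, then with a pair $\{i,b\}\subseteq J$ attaining $\tau_i$. This gives
$$\tau\|Y_{ij}\|_\infty\le\rho_J(2\tau+2\tau_i),\qquad\tau_i\|Y_{ij}\|_\infty\le\rho_J(\tau+2\tau_i).$$
Therefore
$$\|Y_{ij}\|_\infty\le\rho_J\big(2+\min\{2s,1/s\}\big)\le(2+\sqrt2)\rho_J ,$$
which is (B.1).

### B.3 Part 3: General generators

Let $e_\eta f(x)=\min_y\{f(y)+\|x-y\|_F^2/(2\eta)\}$ denote the Moreau envelope. The generator $A_\eta=e_\eta A+\frac\eta2\|\cdot\|_F^2$ is finite, differentiable and strongly convex, and it has all the orthogonal invariances of $A$. Its conjugate is $e_\eta(A^*+\frac\eta2\|\cdot\|_F^2)$, so
$$e_\eta A^*\le A_\eta^*\le A^*+\tfrac\eta2\|\cdot\|_F^2 .$$
By Part 2, the dual minimizer $Y_\eta$ for $A_\eta$ satisfies (B.1). Along a subsequence $\eta\to0$ it converges to some $Y\in\mathcal Y$, which also satisfies (B.1). For any $Y'\in\mathcal Y$ and $\eta\le\eta_0$,
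$$e_{\eta_0}A^*(Y_\eta)\le A^*_\eta(Y_\eta)\le A_\eta^*(Y')\le A^*(Y')+\tfrac\eta2\|Y'\|_F^2 .$$
Let $\eta\to0$, using continuity of the envelope. Then let $\eta_0\to0$, using $e_{\eta_0}A^*\uparrow A^*$. We obtain $A^*(Y)\le A^*(Y')$, so $Y$ is a dual minimizer for $A$.

### B.4 Part 4: Screening and sufficiency

Statement 1 follows from (A.2) and (B.1) with $z=\mathbb X_{ij}-Y_{ij}$. In particular,
$$p(\Theta_{ij})=\langle z,\Theta_{ij}\rangle\le\langle\mathbb X_{ij},\Theta_{ij}\rangle+\gamma_{ij}\|\Theta_{ij}\|_1 ,$$
which forces $\Theta_{ij}=0$ under (3.1).

For statement 2, let $\mathbb X'=R(\mathbb X)$. A screened pair has zero excess in both inputs. The two inputs thus have the same excesses, and both dual problems have minimizers satisfying (B.1). Adding (3.1) for $y$ and for $-y$ shows that a screened pair still passes the test for $\mathbb X'$.

At a screened pair, (B.1) therefore implies the dual constraint for either input. At all other pairs the constraints coincide. So the two dual problems have the same value, and hence so do the primal problems. Minimizers of either primal problem vanish on the screened pairs, and the two objectives agree on such tuples. Thus $T(\mathbb X')=T(\mathbb X)$.

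This part uses only (B.1) for the two inputs, so it also applies to larger radii. ∎

### B.5 Proof of Corollary 3.3

Write $\theta=\Theta_{ij}$ as $\int_0^\infty(\mathbf 1_{\{\theta>t\}}-\mathbf 1_{\{\theta<-t\}})\,dt$, and split each level set into maximal intervals. Both terms of $p$ are additive over this decomposition. Hence
$$\theta=\sum_mt_m\sigma_m\mathbf 1_{I_m},\qquad p(\theta)=\sum_mt_m\,p(\mathbf 1_{I_m}),$$
with $t_m>0$ and $\sigma_m=\pm1$.

Take $z$ from Theorem 3.2. Since $z\in C$ and $\langle z,\theta\rangle=p(\theta)$, we must have $\langle z,\sigma_m\mathbf 1_{I_m}\rangle=p(\mathbf 1_{I_m})$ for every $m$. Because $\|z-\mathbb X_{ij}\|_\infty\le\gamma_{ij}$, each $I_m$ is admissible. ∎

## C Proof of Proposition 3.4

In cases 2 and 3, extend $A$ to all symmetric matrices on $V$ by letting it depend only on the $K$ diagonal blocks. The diagonal dual constraint is now $\mathbb X_{ii}-Y_{ii}\in\partial p_0(0)$. After absorbing a multiple of the trace into $A$, it implies $|Y_{uu}|\le\kappa$ for $u\in V$.

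Relations (A.1)–(A.3) are unchanged, and none of the stated radii increases when screened entries are zeroed. By Part 4, it suffices to prove (B.1).

For an optimal pair let $\tau=\max_i\tau_i$, and for $u\in V$ let $E_u=\sum_{v\ne u}\Theta_{uv}Y_{uv}$. Changing the sign of $u$ in the subgradient inequality gives $E_u\ge0$. By (A.3), $\sum_kE_{(k,i)}\le\rho\tau$. Hence
$$0\le E_u\le\rho\tau.\tag{C.1}$$
We also use the inequality $|M_{uv}|^2\le|M|_{uu}|M|_{vv}$, valid for every symmetric $M$.

**Case 1** By Part 3 we may assume that $A$ is regular. We have $\langle Y,O\Theta O^\top\rangle\le\langle Y,\Theta\rangle$ for all orthogonal $O$. By the equality case of the trace inequality (Theobald, 1975), $\Theta$ and $Y$ have a common orthonormal eigenbasis $(\xi_m)$ with similarly ordered eigenvalues.

If $Y$ is semidefinite, its entries are at most $\kappa$ in absolute value. Otherwise choose a shift $N=\Theta-\beta I$ whose eigenvalues $x_m$ satisfy $x_my_m\ge0$, where $y_m$ are the eigenvalues of $Y$.

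Let $h=\max_u|N|_{uu}$, attained at $a$. If $h=0$, then $\Theta$ is diagonal, and so is $Y$. Assume $h>0$. All entries of $N$ are at most $h$ in absolute value, so (C.1) gives
$$(NY)_{uu}=E_u+N_{uu}Y_{uu}\le(\rho+\kappa)h .$$
The similar ordering gives $x_m^+y_n^++x_m^-y_n^-\le x_my_m+x_ny_n$ for all $m,n$. Averaging with weights $\xi_m(a)^2\xi_n(u)^2$ yields
$$(N_+)_{aa}(Y_+)_{uu}+(N_-)_{aa}(Y_-)_{uu}\le2(\rho+\kappa)h .$$
The smaller of $(Y_+)_{uu}$ and $(Y_-)_{uu}$ is therefore at most $2(\rho+\kappa)$. They differ by at most $\kappa$, so $|Y|_{uu}\le4\rho+5\kappa$ for every $u$. This proves (B.1).

**Case 2** A primal minimizer exists by compactness. Since $0\preceq\Theta^{(l)}\preceq I$, we have $\tau\le1/2$. Combining (A.3) with $\|\Theta_{ij}\|_\infty\le\sum_l(\Theta^{(l)}_{ii}+\Theta^{(l)}_{jj})/2$, and with the same bound for $I-\Theta^{(l)}$, gives
$$\sum_{u\in V}E_u\le K\rho\min\{r,d-r\}.\tag{C.2}$$

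Fix $k$ and write $\theta=\Theta^{(k)}$ and $y=Y^{(k)}$. Let $\mu$ be the $r$th largest eigenvalue of $y$, and let $H=y-\mu I$. The matrix $\theta$ maximizes $\langle H,\cdot\rangle$ over $\mathcal F^r$, and the maximum is $\operatorname{tr}H_+$. This forces $\theta H_+=H_+$ and $\theta H_-=0$. The diagonal of $\theta y$ therefore satisfies
$$\mu\theta_{ii}+(H_+)_{ii}=E_{(k,i)}+\theta_{ii}y_{ii}.$$

Suppose $\mu\ge0$. Summing over $i$ and using (C.2) gives $\mu\le K\rho+\kappa$. By (C.1),
$$|H|_{ii}=2(H_+)_{ii}-y_{ii}+\mu\le\rho+(2\theta_{ii}-1)y_{ii}+\mu\le(K+1)\rho+2\kappa .$$
If $\mu<0$, apply the same argument to $I-\theta$, $-y$, $-\mu$ and $d-r$. Since $y$ and $H$ agree off the diagonal, (B.1) follows.

**Case 3** Again we may assume that $A$ is regular. For any $z\in\partial p(\theta)$ we have $z_k\theta_k\ge(\lambda_1-\lambda_2b_k)|\theta_k|$. Hence (A.2) gives
$$Y^{(k)}_{ij}\Theta^{(k)}_{ij}\le\big(|\mathbb X^{(k)}_{ij}|-\lambda_1+\lambda_2b_k\big)_+|\Theta_{ij}^{(k)}| .$$
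Use this in place of (A.3). Lemma B.1 and the last paragraph of Part 2 then apply to the $k$th matrix alone, with $J=[d]$, and they use only signed permutations of that matrix. ∎

## D Proofs of Theorems 4.1 and 4.2

Throughout, $K=1$.

### D.1 Two lemmas

The first lemma builds a generator from a prescribed solution. The maximum in its proof is a signed version of the elementary convex graph invariants of Chandrasekaran et al. (2012).

**Lemma D.1.** *Let $\mathcal P$ be a group of signed permutation matrices. Suppose that symmetric matrices $\Theta$ and $Y$ satisfy $Y_{ii}=X_{ii}$ and $X_{ij}-Y_{ij}\in\lambda\,\partial|\Theta_{ij}|$ for $i\ne j$, and that*
$$\langle Y,P\Theta P^\top\rangle<\langle Y,\Theta\rangle\quad\text{whenever }P\in\mathcal P\text{ and }P\Theta P^\top\ne\Theta .\tag{D.1}$$
*Then $T_A(X)=\{\Theta\}$ for some finite, strongly convex, $\mathcal P$-invariant $A$.*

*Proof.* Put
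$$A(\theta)=\tfrac\eta2\|\theta\|_F^2+\max_{P\in\mathcal P}\langle Y-\eta\Theta,P\theta P^\top\rangle .$$
For small $\eta>0$, (D.1) shows that the maximum at $\theta=\Theta$ is attained by $P=I$. Hence $Y\in\partial A(\Theta)$, so $\Theta$ is optimal. It is unique by strong convexity. ∎

When $\Theta$ has zero diagonal, the hypotheses are unaffected by multiplying $\lambda$ and the off-diagonal entries of $X$ and $Y$ by a common positive number. We may thus choose a convenient scale, and afterwards shrink it to make $X$ positive definite.

The second lemma is a routine form of the robust asymmetry of random graphs (compare Kim et al., 2002).

**Lemma D.2.** *With probability tending to one, the random graph of Section 4.1 has the following properties.*

1. *All degrees are $(1+o(1))\Delta$, and any two vertices have $o(\Delta)$ common neighbors.*
2. *Every set of $m\le d/2$ vertices has at least $m\Delta/4$ edges leaving it.*
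3. *Every permutation that moves $m$ vertices maps at least $m\Delta/12$ edges to non-edges.*

*Proof.* Property 1 follows from Chernoff and union bounds. In particular, all common neighborhoods have size at most $6\Delta^2/d+3\log_2d=o(\Delta)$.

In property 2, the count is binomial with mean at least $m\Delta/2$.

In property 3, the permutation $\pi$ moves at least $m(d-2)/2$ unordered pairs. From each cycle of length $\ell\ge2$ in its action on pairs, select $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint couples $(e,\pi e)$. The events that $e$ is an edge and $\pi e$ is not are independent, and their expected number is at least $(1-o(1))m\Delta/6$.

In both cases a given set or permutation fails with probability $e^{-\Omega(m\Delta)}$. There are at most $d^m$ of them, and $\Delta/\log d\to\infty$, so a union bound completes the proof. ∎

### D.2 Proof of Theorem 4.1

Assume the properties in Lemma D.2. Statement 1 follows from Theorem 3.2, because $\rho=(1+o(1))\varepsilon\Delta$.

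For statement 2, scale so that $\varepsilon=1/\Delta$ and $\lambda=t$. Put $s=1/\sqrt2$. Since $t<c_*$, we can choose $\delta\in(0,1)$ such that
$$t<2+2s,\qquad st+\delta<1+2s.\tag{D.2}$$
Label the given non-edge $\{1,2\}$, and let $U=\{3,\dots,d\}$. All $o(1)$ terms below are uniform in this choice and in the signed permutation.

**The construction** Let $\Theta$ equal $1$ on edges within $U$ and $s$ on edges meeting $\{1,2\}$. Set $\Theta_{12}=1/d$, and let its other entries be zero.

Let $Y$ have unit diagonal, equal $\varepsilon$ on all edges, and have $Y_{12}=-t$. For $h\in\{1,2\}$ and $v\in U$ not adjacent to $h$, set
$$Y_{hv}=\begin{cases}(1-\delta)\varepsilon&\text{if $v$ is adjacent to }3-h,\\ s\varepsilon&\text{otherwise.}\end{cases}$$
Its other entries are zero. Since $\varepsilon\le\lambda$ for large $d$, we have $X_{ij}-Y_{ij}\in\lambda\,\partial|\Theta_{ij}|$ for all $i\ne j$. It remains to verify (D.1).

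Describe $P$ by a permutation $\pi$ and signs $\alpha_u$. Replacing $P$ by $-P$ if necessary, assume that at most half of the signs are negative. Write
$$\tfrac12\langle Y,P\Theta P^\top\rangle=\sum_{u<v}\alpha_u\alpha_vY_{uv}\Theta_{\pi(u)\pi(v)}=F_U(P)+F_0(P),$$
where $F_U$ collects the pairs within $U$.

Call an edge *lost* if $\pi$ maps it to a non-edge or its endpoints have opposite signs. Since $0\le\Theta_{uv}\le1$,
$$F_U(P)\le F_U(I)-\varepsilon\,\#\{\text{lost edges within }U\}+o(1).$$
Also $F_0(I)=2s+o(1)$, while $F_0(P)\le2+t+o(1)<6$ for every $P$.

**Large changes** Suppose that $\pi$ moves at least $120$ vertices, or that at least $40$ signs are negative. By Lemma D.2, at least $10\Delta$ edges are lost, and at least $(8-o(1))\Delta$ of them lie within $U$. So (D.1) holds for $P$.

**Small changes** Otherwise, the set $Q$ of vertices that are moved or have a negative sign has fewer than $160$ elements. Let $n=|Q\cap U|$.

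Consider an edge from $u\in Q\cap U$ to $v\in U\setminus Q$. It is lost if $\alpha_u=-1$. If $\pi(u)\ne u$, it is lost unless $v$ is a common neighbor of $u$ and $\pi(u)$. Therefore
$$F_U(P)\le F_U(I)-n+o(1).$$
It suffices to show that $F_0(P)$ is below $2s+n$ by a fixed amount whenever $P\ne I$.

Put $a=\pi(1)$, $b=\pi(2)$ and $f_h(x)=\sum_{v\in U}Y_{hv}\Theta_{xv}$. Since $Q$ has bounded size,
$$F_0(P)=\alpha_1f_1(a)+\alpha_2f_2(b)-\alpha_1\alpha_2\,t\,\Theta_{ab}+o(1).$$
Property 1 of Lemma D.2 gives
$$f_h(x)=\begin{cases}s+o(1)&\text{if }x\in U\cup\{h\},\\(1-\delta)s+o(1)&\text{if }x=3-h.\end{cases}$$
There are four cases.

- If $a,b\in U$, then $n\ge2$ and $F_0(P)\le\max\{2s,t\}+o(1)$.
- If exactly one of $a,b$ is in $U$, then $n\ge1$ and $\Theta_{ab}\le s$. Hence $F_0(P)\le\max\{2s,\,st+\delta\}+o(1)$.
- If $\{a,b\}=\{1,2\}$ and $n\ge1$, then $F_0(P)\le2s+o(1)$.
- If $n=0$ and $P\ne I$, then $P$ swaps $1$ and $2$ or changes at least one of their signs. Hence $F_0(P)\le2s(1-\delta)+o(1)$.

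By (D.2), the required gap holds in every case. Lemma D.1 now gives a generator whose unique solution has $\Theta_{12}=1/d\ne0$. ∎

### D.3 Proof of Theorem 4.2

**Groups containing the alternating group** Permutations enter the proof of Theorem 3.2 only in Lemma B.1. Composing the permutation used there with the transposition of $i$ and $j$ does not change the off-diagonal entries of $\Theta'$. It can therefore be chosen even.

**Groups not transitive on unordered pairs** A graph or its complement is connected. As there are at least two orbits on pairs, some orbit $O$ has a connected complement $G$. Take
$$X=I+(\lambda+\varepsilon)M_G,\qquad\Theta=M_G+\sigma M_O,\qquad Y=I+\varepsilon M_G-\lambda M_O .$$
The group $\Gamma$ fixes $\Theta$, so only sign changes matter in (D.1). A nonconstant sign change reverses an edge of $G$, so (D.1) holds for small $\sigma>0$. Lemma D.1 gives a solution that is nonzero on $O$, where $X$ vanishes. The ratio $\lambda/\rho$ is arbitrary.

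**The remaining groups** A group transitive on unordered pairs is primitive for $d\ge3$. We use the following classical bound (Babai, 1981; Dixon & Mortimer, 1996, Sections 5.3–5.4). For large $d$, in a primitive group not containing the alternating group, every nonidentity element moves at least $\sqrt d/3$ points.

Take $G$ satisfying Lemma D.2 with $\Delta=\sqrt d$, and let $O$ consist of a single non-edge. Define $X$, $\Theta$ and $Y$ as above, with $\varepsilon=1/\Delta$ and $\lambda=\sqrt d\,\rho/40$. Here $\rho=1+o(1)$.

First let $\sigma=0$. Whatever the signs, a nonidentity element of $\Gamma$ lowers the contribution of the edges to $\frac12\langle Y,P\Theta P^\top\rangle$ by at least $\sqrt d/36$. It gains at most $\lambda<\sqrt d/36$ on $O$. A nonconstant sign change alone lowers the value strictly, because $G$ is connected. These finitely many strict inequalities persist for small $\sigma>0$, and Lemma D.1 applies. ∎

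### D.4 Two examples

**Sparse PCA** In the example of Section 4.1, the estimator maximizes
$$\Phi(\theta)=\sum_{i\ne j}\big(X_{ij}\theta_{ij}-\lambda|\theta_{ij}|\big)$$
over $\mathcal F^1$. Let $Y(x)$ have zero diagonal, entries $\varepsilon$ on the edges, and entry $-x$ at $\{1,2\}$. On vectors that are constant on $\{1,2\}$ and on its complement, it acts in an orthonormal basis as
$$\begin{pmatrix}-x&\varepsilon\sqrt{2m}\\\varepsilon\sqrt{2m}&(m-1)\varepsilon\end{pmatrix}.$$
The top eigenvalue of this matrix has a positive eigenvector, is strictly decreasing in $x$, and equals $m\varepsilon$ at $x=m\varepsilon$. The other eigenvalues of $Y(x)$ lie in $\{x,-\varepsilon\}$.

If $\theta_{12}=0$, then $\Phi(\theta)\le\langle Y(m\varepsilon),\theta\rangle\le m\varepsilon$. If $\lambda<m\varepsilon$, the positive unit eigenvector $v$ of $Y(\lambda)$ gives $\Phi(vv^\top)=v^\top Y(\lambda)v>m\varepsilon$. So every solution has $\theta_{12}\ne0$.

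**Distinct diagonals** Let $D$ be a diagonal matrix with distinct entries, let $G$ be any connected graph, and let $O$ be its complement. For arbitrary $\lambda,\varepsilon>0$, take
$$X=D+(\lambda+\varepsilon)M_G,\qquad\Theta=LD+M_G+\sigma M_O,\qquad Y=D+\varepsilon M_G-\lambda M_O .$$
For small $\sigma>0$, (D.1) holds for sign changes, as before. For large $L$, it holds for all other signed permutations by the strict rearrangement inequality. Some exchangeable estimator is therefore nonzero on every non-edge, however small $\rho/\lambda$ is.
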